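# Inverse Fisher Information and Prediction Variance for Simple ReLU Networks with Random Hidden Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Cramér–Rao bound for the output of a bias-free 2-layer ReLU network with $m$ random hidden units and Gaussian input. In every fixed dimension $d\ge3$, uniformly in the input $x$, it is asymptotic to $m|x|^2/d$ times the Funk transform of the density of the hidden weights. The statement is false for $d=2$. We deduce a limit formula for the Fisher determinant under correlated inputs, and the asymptotic optimality of the Gaussian input as an experimental design. We also show that the empirical Fisher information approximates the true one in all directions from a sample size of order $m\log m$ on.

## 1. Introduction

Let $f_v(x)=X(x)v^T$ be a bias-free ReLU network. The input $x$ is a $d$-variate standard Gaussian, $X(x)$ is the output of $m$ hidden units with fixed random weights, and $v$ is the parameter to be estimated.

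Takeishi et al. (2023) found the $d(d+3)/2$ large eigenvalues of the Fisher information matrix $J$ of $v$, and Ho et al. (2025) identified the corresponding functions. Takeuchi et al. (2025) connected these results with the neural tangent kernel (NTK) of Jacot et al. (2018). They turn the eigenvectors of $J$, with eigenvalues $\lambda_i$, into an orthonormal basis $\tilde f_1,\dots,\tilde f_m$ of the model. They then work with the two kernels $\sum_i\lambda_i^{\pm1}\tilde f_i(x)\tilde f_i(y)$.

We ask about the diagonal of the kernel midway between these two:
$$
V_m(x)=\sum_{i=1}^m\tilde f_i(x)^2=X(x)J^{-1}X(x)^T .
$$
This is the Cramér–Rao bound per sample for estimating $f_v(x)$, and its average over $x$ is exactly $m$. *Where in the input space do these $m$ units of variance lie?* The known spectral decompositions do not tell us. Every eigenvector counts equally in $V_m$, so those with large eigenvalues have a vanishing share.

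Our answer is that, for $d\ge3$ and $m\to\infty$,
$$
V_m(x)=(1+o(1))\,\frac{m|x|^2}{d}\times\bigl(\text{mean of }q\text{ over the unit vectors orthogonal to }x\bigr)
$$
uniformly in $x$, where $q$ is the density of the directions of the hidden weights. It is as if each hidden unit contributed one unit of variance, spread evenly over the hyperplane on which it switches on. For the usual Gaussian weights, all the variation of $V_m(x)/|x|^2$ disappears at leading order. Section 5 describes what this means for estimation and design.

The reciprocal of $V_m$ is a Christoffel function. Asymptotic formulas for such functions are classical for polynomial spaces (Máté et al., 1991), and Pauwels et al. (2018) obtained one for ridge-regularized translation invariant kernels. In the random feature literature the corresponding quantity is the leverage score (Bach, 2017; Avron et al., 2017). There it is controlled by a ridge or by the least eigenvalue. The latter gives at best $V_m=O(m^{1+3/(d-1)})$ in our setting. Recent bounds for worst-case separated data, such as those of Becchetti et al. (2026), concern the rank and stable rank of the feature matrix. We know of no earlier asymptotic formula for the unregularized quantity in a random ReLU network.

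## 2. Preliminaries

We describe the network in Subsection 2.1, its Fisher information in Subsection 2.2, and the NTK and two related transforms in Subsection 2.3.

Vectors are rows, $x\cdot w=xw^T$, and $\bar x=x/|x|$. We write $S$ for the unit sphere of $\mathbb R^d$, $\sigma$ for its uniform probability measure, and $\|\cdot\|$ for the norm of $L^2(\sigma)$. The cap $B(z,t)$ consists of the points of $S$ within distance $t$ of $z$, and $\pm B$ means $B\cup(-B)$. The dimension $d$ is fixed throughout.

### 2.1 A simple ReLU network

Let $\phi(t)=\max\{t,0\}$, $W\in\mathbb R^{d\times m}$ and $X(x)=\phi(xW)$. We observe $x\sim N(0,I_d)$ and $y=f_v(x)+\epsilon$ with $\epsilon\sim N(0,1)$. Put $\mathcal H_m=\{f_v:v\in\mathbb R^m\}$.

This space depends only on the directions $w_1,\dots,w_m\in S$ of the columns of $W$. We assume that they are independent, with a common density $q$ with respect to $\sigma$ that is continuous, positive and even. Its modulus of continuity is denoted by $\omega$. By *Gaussian weights* we mean independent $N(0,1/m)$ entries, for which $q=1$.

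### 2.2 Fisher information matrix

The Fisher information of $v$ and its empirical version for inputs $x_1,\dots,x_n$ are
$$
J=\mathbb E_x[X(x)^TX(x)],\qquad \hat J=\frac1n\sum_{i=1}^nX(x_i)^TX(x_i).
$$
Almost surely the units have their kinks on different hyperplanes. Hence they are linearly independent and $J$ is invertible.

For a finite dimensional space $\mathcal E$ of continuous functions on $S$, with orthonormal basis $(e_i)$, define
$$
\Lambda_{\mathcal E}(x)=\sum_ie_i(x)^2=\max_{f\in\mathcal E,\ \|f\|\le1}f(x)^2
=\min\Bigl\{\|u\|^2:\int uf\,d\sigma=f(x)\ \text{ for all }f\in\mathcal E\Bigr\}. \tag{1}
$$
It increases with $\mathcal E$, and its integral is $\dim\mathcal E$. Write $\Lambda=\Lambda_{\mathcal H_m}$. By homogeneity $\mathbb E_xf_v(x)^2=d\|f_v\|^2$, so
$$
V_m(x)=|x|^2\Lambda(\bar x)/d. \tag{2}
$$

### 2.3 Neural tangent kernel

For Gaussian weights, the kernel $k_m(x,y)=X(x)X(y)^T$ converges to the NTK $k(x,y)=\mathbb E[\phi(x\cdot Z)\phi(y\cdot Z)]$, where $Z\sim N(0,I_d)$.

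Since $2\phi(t)=|t|+t$, the even part of $k$ is governed by the cosine transform
$$
Tu(w)=\int|x\cdot w|\,u(x)\,d\sigma(x).
$$
Let $\Pi_\ell$ be the projection onto spherical harmonics of degree $\ell$. It is classical (Groemer, 1996, Section 3.4) that $T=\sum_{\ell\text{ even}}\tau_\ell\Pi_\ell$, with $\tau_0>0$ and $\tau_{\ell+2}/\tau_\ell=-(\ell-1)/(\ell+d+1)$. Put
$$
s=\frac{d+2}2,\qquad a_\ell=\frac1{|\tau_\ell|},\qquad A=\sum_{\ell\text{ even}}a_\ell\Pi_\ell .
$$
The recursion gives
$$
a_\ell\asymp(1+\ell)^s,\qquad |a_{\ell+2}-a_\ell|\le C(1+\ell)^{s-1}. \tag{3}
$$
Let $\|g\|_t^2=\sum_\ell(1+\ell)^{2t}\|\Pi_\ell g\|^2$ be the squared norm of the Sobolev space $H^t$. Then $T$ maps the even part of $L^2(\sigma)$ bijectively onto the even part of $H^s$. If $g=Tu$ with $u$ even, then $\|u\|=\|Ag\|\asymp\|g\|_s$. Since $s>(d-1)/2+1$, we have $H^s\subset C^1$.

For $x\in S$, let $\sigma_x$ be the uniform probability measure on $S\cap x^\perp$. The *Funk transform* is $Rq(x)=\int q\,d\sigma_x$. It is self-adjoint on $L^2(\sigma)$.

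## 3. Findings

The main result is the following.

**Theorem 1.** *Let $d\ge3$. There is $\gamma=\gamma(d)>0$ such that, for all large $m$, with probability at least $1-m^{-1/3}$,*
$$
\sup_{x\ne0}\left|\frac{d\,V_m(x)}{m|x|^2}-Rq(\bar x)\right|\le m^{-\gamma}+\omega(m^{-\gamma}).
$$
*In particular, for Gaussian weights $V_m(x)=(1+O(m^{-\gamma}))\,m|x|^2/d$ for all $x$ simultaneously.*

We prove it in Subsection 6.1, without trying to optimize $\gamma$. The condition on $d$ cannot be dropped.

**Proposition 1.** *Let $d=2$ and $\beta<3/2$. For Gaussian weights, $\max_S\Lambda\ge m^\beta$ with probability tending to one.*

*Proof.* Divide the circle into $L=\lceil2m^\beta\rceil$ equal arcs, assuming as we may that $\beta>1$. Since $m^3/L^2\to\infty$, a second moment calculation shows that, with probability tending to one, some arc contains three weights. Name them so that $w_2=c_1w_1+c_3w_3$ with $c_1,c_3>0$. The nonzero function
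$$
f(x)=c_1\phi(x\cdot w_1)+c_3\phi(x\cdot w_3)-\phi(x\cdot w_2)
$$
vanishes wherever $x\cdot w_1$ and $x\cdot w_3$ have the same sign. Its support has measure at most $2/L$, so $\max f^2\ge L\|f\|^2/2$. Now use (1). ∎

Allowing a general $q$ lets us treat correlated inputs. Let $J_\Sigma$ be the Fisher information when $x\sim N(0,\Sigma)$, with $\Sigma$ positive definite.

**Theorem 2.** *Let $d\ge3$ and let the weights be Gaussian. The following limits hold in probability, the first uniformly in $x\in S$:*
$$
\frac1mX(x)J_\Sigma^{-1}X(x)^T\to\frac{(x\Sigma^{-1}x^T)^{3/2}}{d\,|x|}\int(u\Sigma u^T)^{1/2}\,d\sigma_{\bar x}(u),
$$
$$
\frac1m\log\frac{\det J_\Sigma}{\det J}\to\frac{3\log\det\Sigma-(d+2)\int\log(u\Sigma u^T)\,d\sigma(u)}{2(d-1)} .
$$

The proof is in Subsection 6.2.

**Example 1.** Let $d=3$ and $\Sigma=\mathrm{diag}(a,1,1)$. The inputs $(\sqrt a,0,0)$ and $(0,1,0)$ have the same probability density. At the first, the limit above is $1/(3\sqrt a)$. At the second it is asymptotic to $2\sqrt a/(3\pi)$ for large $a$, which is larger by the factor $2a/\pi$.

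The third result, proved in Subsection 6.3, locates the sample size at which $\hat J$ can replace $J$ in every direction.

**Theorem 3.** *Let $d\ge3$, $m\to\infty$ and $n=n(m)$.*

1. *If $n/(m\log m)\to\infty$, then $J^{-1/2}\hat JJ^{-1/2}-I\to0$ in operator norm, in probability.*
2. *If $n/(m\log m)\to0$, then the least eigenvalue of $J^{-1/2}\hat JJ^{-1/2}$ tends to $0$ in probability.*

## 4. Relation Between the Results for Fisher Information and Those for NTK

Takeuchi et al. (2025) observed that interchanging inputs and hidden weights turns $J$ into the NTK. The same interchange applies to our theorems.

Let $x_1,\dots,x_n$ be independent data whose directions have a continuous, positive, even density $p$, and let the weights be Gaussian. Put $G=(k(x_i,x_j))$ and $G_m=(k_m(x_i,x_j))$. Then $G$ is the Fisher information of a network with hidden weights $x_1,\dots,x_n$. The matrix $G_m$ is its empirical version for the $m$ standard Gaussian "inputs" $\sqrt m\,W_{*j}^T$. Theorems 1 and 3 therefore give the following.

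**Theorem 4.** *Let $d\ge3$ and $n\to\infty$. The following hold in probability.*

1. *For the labels $y_w=(\phi(x_i\cdot w))_{i\le n}$ of a single unit, $y_wG^{-1}y_w^T/n\to Rp(w)/d$ uniformly in $w\in S$.*
2. *The matrix $G^{-1/2}G_mG^{-1/2}-I$ tends to $0$ in operator norm if $m/(n\log n)\to\infty$. The least eigenvalue of $G^{-1/2}G_mG^{-1/2}$ tends to $0$ if $m/(n\log n)\to0$.*

The quantity $y_wG^{-1}y_w^T$ is the squared kernel norm of the minimum norm interpolant of the unit. It thus grows linearly in $n$, with slope proportional to the density of the data on the kink. Part 2 needs neither a ridge nor the modified sampling of features used by Avron et al. (2017).

## 5. Implication for Estimation and Design

Given the inputs, the unconstrained least squares estimate of $f_v(x)$ has variance $X(x)\hat J^{-1}X(x)^T/n$. When $n/(m\log m)\to\infty$, Theorems 1 and 3 show that this equals
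$$
(1+o(1))\,\frac mn\,\frac{|x|^2}{d}\,Rq(\bar x)
$$
for all $x$. Error bars can therefore be written down without inverting a matrix.

By contrast, the individual parameters are poorly determined. For Gaussian weights, the least eigenvalue of $J$ is at most the squared distance from one unit to the span of the others. By (12) below, this is $O(m^{-1-3/(d-1)})$ in probability.

Next, suppose that the weights are Gaussian and that we may choose the input distribution $P$ after seeing $W$, subject to $\mathbb E_P|x|^2\le d$. One might hope to gain by adapting $P$ to the positions of the kinks. However, on the event of Theorem 1, the arithmetic–geometric mean inequality gives, for every such $P$,
$$
\Bigl(\frac{\det J_P}{\det J}\Bigr)^{1/m}\le\frac1m\operatorname{tr}(J^{-1}J_P)=\frac1m\mathbb E_PV_m(x)\le1+m^{-\gamma}.
$$
Also, whenever $J_P$ is invertible, $X(x)J_P^{-1}X(x)^T$ has $P$-mean $m$. Its ratio to $|x|^2$ is therefore at least $m/d$ somewhere. Hence the standard Gaussian is asymptotically both D-optimal and G-optimal. This is the argument of Kiefer and Wolfowitz (1960), whose hypothesis is supplied by Theorem 1.

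## 6. The proof of main results

Below, $m$ is large. The constants $C,c>0$ depend only on $d$, $\min q$ and $\max q$.

### 6.1 Proof of Theorem 1

We express $\Lambda(x)$ through the least Sobolev energy of a function that matches $|x\cdot w|$ at the weights. We split this energy into many local terms, whose sum concentrates. Its mean is then found by counting dimensions, so no local problem has to be solved. The passage from uniform to general densities follows the idea of Beardwood et al. (1959).

Put
$$
h=m^{-1/(d-1)},\quad H=h\log m,\quad \alpha=\frac1{10d^3},\quad \rho=m^{-\alpha},\quad M=\sqrt m\,\log m .
$$
Until the last step, the weights are the points of a Poisson process $N$ on $S$. Its intensity with respect to $\sigma$ may be any function between $m\min q/2$ and $2m\max q$.

**Step 1: two interpolation problems.** Let $\mathcal Z=(\zeta_a)$ be a finite family of even functions with sum $1$. For $x\in S$, let $\Lambda^\pm_{\mathcal Z}(x)$ be the minimum of $\|Ag\|^2$ over even $g\in H^s$ such that
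$$
g(w)=|x\cdot w|+\sum_a\zeta_a(w)\,(c_a\cdot w)\qquad(w\in N).
$$
Here and below, the vectors $c_a\in\mathbb R^d$ are zero in the $+$ problem and free in the $-$ problem. We omit $\mathcal Z$ when it consists of the single function $1$. Note that $\Lambda^+_{\mathcal Z}=\Lambda^+$ for every $\mathcal Z$.

Substituting $g=Tu$ in (1) shows that $\Lambda^+=\Lambda_{\mathcal E}$, where $\mathcal E$ consists of all functions $\sum_{w\in N}v_w|x\cdot w|$. Likewise, $\Lambda^-_{\mathcal Z}$ belongs to the subspace given by $\sum_wv_w\zeta_a(w)w=0$ for all $a$. Therefore
$$
|N|-d|\mathcal Z|\le\int\Lambda^\pm_{\mathcal Z}\,d\sigma\le|N|. \tag{4}
$$
Since $2\phi(t)=|t|+t$, the span of the units contains the space belonging to $\Lambda^-$. It is contained in the orthogonal sum of $\mathcal E$ and the linear functions. Thus
$$
\Lambda^-\le\Lambda\le\Lambda^++d. \tag{5}
$$

**Step 2: regular configurations.** Let $r(w)$ be the distance from $w$ to the third nearest point of $\pm N$. This function is even and 1-Lipschitz. Put
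$$
\Omega(x,z)=\{w\in\pm B(z,3\rho):|x\cdot w|\le2H\}.
$$

**Lemma 1.** *With probability at least $1-Cm^{-1/2}$ the following hold, in which case we call $N$ regular.*

- (a) *Every cap of radius $H$ contains at least three points of $N$. Every cap of radius $2H$ contains at most $\log^dm$.*
- (b) *The points of $\pm N$ are $m^{-2}$-separated, and $r\ge m^{-7/8}$ everywhere.*
- (c) *$\int_{\Omega(x,z)}r^{-d}d\sigma\le C\rho^{d-2}m\log m$ for all $x,z\in S$.*

*Proof.* A cap of radius comparable to $H$ contains on average $\asymp\log^{d-1}m$ points, and $d-1\ge2$. So (a) follows from Poisson tail bounds and a net. The expected number of pairs violating (b) is at most $Cm^2m^{-2(d-1)}$. The expected number of triples violating it is at most $Cm^3m^{-7(d-1)/4}\le Cm^{-1/2}$.

For (c), partition $S$ into cells $Q$ of diameter at most $H$ and measure $\asymp H^{d-1}$. Set
$$
\xi_Q=\min\Bigl\{m^{9/10},\ \int_Q\min(r,H)^{-d}d\sigma\Bigr\}.
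$$
Under (a) and (b), neither truncation has any effect. Indeed, $H\ge r\ge\max\{m^{-7/8},\operatorname{dist}(\cdot,\pm N)\}$. Summing over the points near $Q$ then gives $\int_Qr^{-d}d\sigma\le Cm^{7/8}\log^dm$.

We have $\mathbb P(r(w)\le t)\le C(t/h)^{3(d-1)}$ and $3(d-1)>d$. Hence $\mathbb E\xi_Q\le Ch^{-d}\sigma(Q)$.

Fix $x,z$. The cells within distance $3H$ of $\Omega(x,z)$, or of any $\Omega(x',z')$ with $|x-x'|,|z-z'|\le H$, have total measure at most $CH\rho^{d-2}$. The sum of their $\xi_Q$ thus has mean at most $C\rho^{d-2}m\log m$.

Each $\xi_Q$ depends only on the points of $\pm N$ within distance $H$ of $Q$. So the cells fall into $C$ classes, within each of which the $\xi_Q$ are independent. By Chernoff's bound, the sum exceeds $C\rho^{d-2}m\log m$ with probability at most $C\exp(-c\rho^{d-2}m^{1/10})$. A union bound over an $H$-net of pairs $(x,z)$ proves (c). ∎

**Step 3: two analytic estimates.** Define the rotation invariant class
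$$
\mathcal G=\{g\in H^s\text{ even}:\ \|Ag\|\le M,\ \|g\|\le\sqrt h\,M\}.
$$

**Lemma 2.** *Let $N$ be regular and $x,z\in S$.*

1. *Some $g\in\mathcal G$ equals $|x\cdot w|$ on $N\cap\pm B(z,\rho)$ and has $\|Ag\|^2\le C\rho^{d-2}m\log m$. If $|x\cdot z|>4\rho$, the bound improves to $Cm^{9/10}$.*
2. *The minimizers defining $\Lambda^+(x)$ and $\Lambda^-(x)$ belong to $\mathcal G$.*

*Proof.* Let $\psi(w)=|x\cdot w|$. Take a Whitney partition of unity $(\theta_B)$ for the function $r$ (Hörmander, 1990, Section 1.4). It is subordinate to caps $B=B(z_B,r(z_B)/10)$ of bounded overlap, and $|\nabla^j\theta_B|\le C_jr^{-j}$.

Each $B$ contains at most two points of $\pm N$, and $\psi$ is 1-Lipschitz. So there is an affine function $l_B$ of slope at most $1$ that equals $\psi$ at these points, or at $z_B$ if there are none. If $B$ misses $x^\perp$, we take $l_B=\pm x\cdot w$, equal to $\psi$ on $B$. In all cases $|l_B-\psi|\le Cr$ on $B$.

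Let $g_0$ be the even part of $\sum_B\theta_Bl_B$. It is bounded by $C$, and equals $\psi$ on $\pm N$ and wherever $|x\cdot w|>H$. On a cap $B'$, write the sum as $l_{B'}+\sum_B\theta_B(l_B-l_{B'})$. This gives $|\nabla^jg_0|\le C_jr^{1-j}$ for $j\ge1$.

Let $\eta$ be an even cutoff that equals $1$ on $\pm B(z,\rho)$, is supported in $\pm B(z,2\rho)$, and satisfies $|\nabla^j\eta|\le C_j\rho^{-j}$. Put $g=\eta g_0$. At all points within $r(w)/2$ of $w$,
$$
|\nabla^jg|\le C_j\beta_j(w),\qquad \beta_j=\rho^{-j}+r^{1-j}\,1_{\Omega(x,z)} .
$$
We claim that
$$
\|g\|_s^2\le C\rho^{-(d+3)}m^{7/8}+C\int_{\Omega(x,z)}r^{-d}d\sigma. \tag{6}
$$
For even $d$, the order $s$ is an integer and $2-2s=-d$, so (6) is immediate.

For odd $d$, write $s=j+\frac12$. We must also bound the Gagliardo integral
$$
\iint\frac{|D(w)-D(w')|^2}{|w-w'|^{d}}\,d\sigma(w)\,d\sigma(w')
$$
for each derivative $D$ of $g$ of order $j$. The pairs with $|w-w'|\le r(w)/2$ contribute at most $C\int\beta_{j+1}^2r\,d\sigma$. The other pairs also satisfy $|w-w'|\ge r(w')/3$, and contribute at most $C\int\beta_j^2r^{-1}d\sigma$. Since $1-2j=-d$ and $r\ge m^{-7/8}$, (6) follows.

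The first term of (6) is at most $Cm^{9/10}$. The second is bounded by (c), and vanishes if $|x\cdot z|>4\rho$. This proves part 1.

For part 2, repeat the estimate with $\eta=1$, covering $\{|x\cdot w|\le2H\}$ by $C\rho^{-(d-2)}$ sets $\Omega(x,z)$. We obtain $\Lambda^-(x)\le\Lambda^+(x)\le Cm\log m\le M^2$.

Hence a minimizer $g$ is $CM$-Lipschitz. If $c_1$ is its vector, then $|g(w)-c_1\cdot w|\le1$ on $N$. By (a),
$$
|g(w)-c_1\cdot w|\le1+H(CM+|c_1|)\qquad(w\in S).
$$
The even and odd parts of $g(w)-c_1\cdot w$ obey the same bound. The odd part gives $|c_1|\le C(1+HM)$. The even part then gives $|g|\le C(1+HM)\le\sqrt h\,M$. ∎

**Lemma 3.** *For even $g\in H^s$ and smooth even $\zeta$,*
$$
\|A(\zeta g)-\zeta Ag\|\le C\|\zeta\|_{d+2}\|g\|_{s-1}.
$$

*Proof.* First let $\zeta$ be a harmonic of degree $i$. Multiplication by $\zeta$ changes degrees by at most $i$, so
$$
A(\zeta g)-\zeta Ag=\sum_{|j|\le i}\sum_\ell(a_{\ell+j}-a_\ell)\,\Pi_{\ell+j}(\zeta\,\Pi_\ell g),
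$$
with $j$ and $\ell$ even. For fixed $j$ the terms are orthogonal. By (3), $|a_{\ell+j}-a_\ell|\le C(1+i)^s(1+\ell)^{s-1}$. The norm is therefore at most $C(1+i)^{s+1}\max|\zeta|\,\|g\|_{s-1}$.

Since $\max|\zeta|\le C(1+i)^{(d-2)/2}\|\zeta\|$, this is at most $C(1+i)^{d+1}\|\zeta\|\,\|g\|_{s-1}$. For general $\zeta$, sum over $i$ and apply the Cauchy–Schwarz inequality. ∎

**Step 4: local energies.** From now on, $\mathcal Z$ is a smooth partition of unity by nonnegative even functions with three properties:

- $\zeta_a$ is supported in $\pm B(z_a,\rho)$;
- the centers $\pm z_a$ are $\rho/2$-separated;
- $\|\zeta_a\|_{d+2}\le C\rho^{-(d+2)}$.

Then $|\mathcal Z|\le C\rho^{-(d-1)}$. Call $a$ *active* if $|x\cdot z_a|\le4\rho$. At most $C\rho^{-(d-2)}$ indices are active.

For active $a$, let $Y_a^\pm(x)$ be the smaller of $\rho^{d-2}M^2$ and
$$
\inf\Bigl\{\int\zeta_a(Ag)^2d\sigma:\ g\in\mathcal G,\ \ g(w)=|x\cdot w|+c_a\cdot w\ \text{ on }N\cap\pm B(z_a,\rho)\Bigr\}.
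$$
For inactive $a$, set $Y_a^\pm(x)=0$. Put $Y^\pm_{\mathcal Z}=\sum_aY^\pm_a$, so that $Y^\pm_{\mathcal Z}\le CM^2$. Each $Y_a^\pm$ depends only on $N\cap\pm B(z_a,\rho)$, and does not decrease when points are added.

**Lemma 4.** *If $N$ is regular, then $\Lambda^\pm_{\mathcal Z}-\rho m\le Y^\pm_{\mathcal Z}\le\Lambda^\pm$ on $S$.*

*Proof.* By Lemma 2(2), the minimizer for $\Lambda^\pm(x)$ is admissible in every local problem. Since $\sum_a\zeta_a=1$, the upper bound follows.

By Lemma 2(1), the truncation in the definition of $Y^\pm_a$ has no effect. For active $a$, choose an admissible $g_a$ whose local energy is within $1$ of the infimum. For inactive $a$, take $g_a$ from Lemma 2(1), with $c_a=0$. Then $g=\sum_a\zeta_ag_a$ is admissible for $\Lambda^\pm_{\mathcal Z}(x)$. By convexity,
$$
\Bigl\|\sum_a\zeta_aAg_a\Bigr\|^2\le\sum_a\int\zeta_a(Ag_a)^2d\sigma\le Y^\pm_{\mathcal Z}(x)+C\rho^{-(d-1)}m^{9/10}.
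$$
Since $g_a\in\mathcal G$, we have $\|g_a\|_{s-1}\le\|g_a\|^{1/s}\|g_a\|_s^{1-1/s}\le Ch^{1/(d+2)}M$. Lemma 3 gives
$$
\Bigl\|Ag-\sum_a\zeta_aAg_a\Bigr\|\le C\rho^{-(2d+1)}h^{1/(d+2)}M\le\rho^2M,
$$
because $\alpha(2d+3)(d-1)(d+2)<1$. Therefore
$$
\|Ag\|^2\le Y^\pm_{\mathcal Z}(x)+C\rho^{-(d-1)}m^{9/10}+C\rho^2M^2\le Y^\pm_{\mathcal Z}(x)+\rho m .\qquad∎
$$

Let $Y^\pm(x)$ be the average of $Y^\pm_{U\mathcal Z}(x)$ over the images $U\mathcal Z$ of the partition, with $U$ Haar distributed in $O(d)$. For regular $N$, Lemma 4 gives
$$
Y^-\le\Lambda^-,\qquad \Lambda^+\le Y^++\rho m. \tag{7}
$$

**Step 5: concentration.** For fixed $U$, the indices fall into $C$ classes within which the sets $\pm B(z_a,\rho)$ are disjoint. The variables $Y_a^\pm$ in one class are independent. Hoeffding's lemma within classes and Hölder's inequality across them give
$$
\mathbb E\exp\bigl(\theta(Y^\pm_{U\mathcal Z}(x)-\mathbb EY^\pm_{U\mathcal Z}(x))\bigr)\le\exp(C\theta^2\rho^{d-2}M^4)\qquad(\theta\in\mathbb R).
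$$
By Jensen's inequality the same holds for $Y^\pm(x)$. As $d-2\ge1$,
$$
\mathbb P\bigl(|Y^\pm(x)-\mathbb EY^\pm(x)|>\rho^{1/3}m\bigr)\le2\exp(-c\rho^{-1/3}/\log^4m). \tag{8}
$$
This is smaller than any power of $1/m$.

**Step 6: the mean.** First let the intensity be a constant $t$. By rotation invariance, $F^\pm(t)=\mathbb EY^\pm(x)$ does not depend on $x$, so it equals $\mathbb E\int Y^\pm d\sigma$.

For regular $N$, Lemma 4 and (4) show that $\int Y^\pm d\sigma$ differs from $|N|$ by at most $2\rho m$. Irregular configurations contribute at most $CM^2m^{-1/2}$ to $F^\pm(t)$. By the Cauchy–Schwarz inequality, they contribute at most $Cm^{3/4}$ to $\mathbb E|N|=t$. Hence
$$
|F^\pm(t)-t|\le C\rho m. \tag{9}
$$

Now let the intensity be $mq$, and fix $x$. For an active member $\zeta$ of $U\mathcal Z$ with center $z$, let $z'$ be the point of $S\cap x^\perp$ nearest to $z$. Let $y(t,\zeta)$ be the mean of its local energy under the constant intensity $t$. Put $\delta=\omega(7\rho)$.

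Since $q$ is even, $|q-q(z')|\le\delta$ on $\pm B(z,\rho)$. By locality and monotonicity, the mean of this local energy under intensity $mq$ lies between the two numbers
$$
y\bigl(m(q(z')\mp\delta),\zeta\bigr).
$$
Compose $U$ with an independent Haar element of the stabilizer of $x$. This does not change the law of $U$, the activity of $\zeta$, or the function $y(\cdot,\zeta)$. It makes $z'$ distributed according to $\sigma_x$. Summing over the members and averaging over $U$, we find that $\mathbb EY^\pm(x)$ lies between
$$
\int F^\pm\bigl(m(q(u)-\delta)\bigr)d\sigma_x(u)\quad\text{and}\quad\int F^\pm\bigl(m(q(u)+\delta)\bigr)d\sigma_x(u).
$$
By (9),
$$
|\mathbb EY^\pm(x)-mRq(x)|\le m(\delta+C\rho). \tag{10}
$$

**Step 7: conclusion.** Each $\sqrt{\Lambda^\pm(x)}$ is a seminorm of the vector $(|x\cdot w|)_{w\in N}$. For regular $N$, interpolation by disjoint even bumps of radius $m^{-2}/3$ bounds this seminorm by $m^C$ times the maximum norm. So $\sqrt{\Lambda^\pm}$ is $m^C$-Lipschitz in $x$, and it suffices to apply (8) on a net of polynomial size.

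Combining (5), (7), (8) and (10), we obtain with probability at least $1-Cm^{-1/2}$
$$
\max_S|\Lambda-mRq|\le m(\delta+C\rho^{1/3}). \tag{11}
$$

Finally, realize Poisson processes of intensities $(m\pm m^{2/3})q$ as initial segments of the sequence $w_1,w_2,\dots$. Except with probability $2\exp(-cm^{1/3})$, the set $\{w_1,\dots,w_m\}$ lies between them. Since $\Lambda$ increases when units are added, (11) for $m\pm m^{2/3}$ and (2) prove the theorem with $\gamma=\alpha/4$. ∎

### 6.2 Proof of Theorem 2

Write $x=\xi\Sigma^{1/2}$. The model becomes one with standard input $\xi$ and weights $\Sigma^{1/2}W$. Their directions are $w=u\Sigma^{1/2}/(u\Sigma u^T)^{1/2}$ with $u\sim\sigma$, and have a smooth, positive, even density $q$. Since
$$
\bar\xi\cdot w=\frac{|x|}{|\xi|}\,\frac{\bar x\cdot u}{(u\Sigma u^T)^{1/2}},
$$
we get
$$
Rq(\bar\xi)=\lim_{\varepsilon\to0}\frac{\mathbb P(|\bar\xi\cdot w|\le\varepsilon)}{\mathbb P(|\bar\xi\cdot u|\le\varepsilon)}=\frac{|\xi|}{|x|}\int(u\Sigma u^T)^{1/2}d\sigma_{\bar x}(u).
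$$
Theorem 1 now gives the first limit.

For the second, put $L=\log\Sigma$. Let $\Lambda_t$ and $q_t$ belong to the whitened model for the covariance $\Sigma^t$. The logarithmic derivative in $t$ of the input density is $(\xi L\xi^T-\operatorname{tr}L)/2$. By (2) and $\mathbb E|\xi|^4=d(d+2)$,
$$
\frac1m\frac{d}{dt}\log\det J_{\Sigma^t}=\frac1{2m}\int\Lambda_t(y)\bigl((d+2)\,yLy^T-\operatorname{tr}L\bigr)d\sigma(y).
$$
This is bounded uniformly in $m$, $t$ and $W$, because $\int\Lambda_t\,d\sigma=m$.

The Funk transform of $yLy^T$ at $w$ is $(\operatorname{tr}L-wLw^T)/(d-1)$. By Theorem 1 and the self-adjointness of $R$, for each $t$ the expression converges in probability to
$$
\frac{3\operatorname{tr}L-(d+2)\int wLw^Tq_t(w)\,d\sigma(w)}{2(d-1)} .
$$
The last integral equals $\frac d{dt}\int\log(u\Sigma^tu^T)\,d\sigma(u)$. Integrate over $0\le t\le1$ and use dominated convergence. ∎

### 6.3 Proof of Theorem 3

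**Part 1.** We follow the route of Cohen et al. (2013) from a bound on $\Lambda$ to stable sampling. Fix $W$ with $\Lambda\le Cm$, as Theorem 1 allows. Write
$$
Z=J^{-1/2}X(x)^TX(x)J^{-1/2}=\frac{|x|^2}{d}Z_0 .
$$
Here $Z_0$ depends only on $\bar x$, has mean $I$, and satisfies $0\preceq Z_0\preceq CmI$.

Since $\mathbb E|x|^{2j}\le C^jj!$, we have $0\preceq\mathbb EZ^j\preceq j!(Cm)^{j-1}I$ for $j\ge2$. Hence $\mathbb Ee^{\theta(Z-I)}\preceq e^{Cm\theta^2}I$ for $|\theta|\le c/m$.

For independent copies $D_i$ of a symmetric $m\times m$ random matrix $D$ and $\theta>0$, the inequality of Ahlswede and Winter (2002) states that
$$
\mathbb P\Bigl(\lambda_{\max}\Bigl(\sum_{i\le n}D_i\Bigr)\ge t\Bigr)\le m\,e^{-\theta t}\,\|\mathbb Ee^{\theta D}\|_{\rm op}^n .
$$
Apply it to $D=\pm(Z-I)$. For $0<\varepsilon<1$, the norm in part 1 exceeds $\varepsilon$ with probability at most $2m\exp(-cn\varepsilon^2/m)$, which tends to $0$.

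**Part 2.** We find a network that is concentrated in a gap of the sample. If $n<m$ then $\hat J$ is singular, so assume $n\ge m$. Let $P$ be the orthogonal projection of $L^2(\sigma)$ onto $\mathcal H_m$, and put $\phi_w(x)=\phi(x\cdot w)$. We first show that, for every $w\in S$,
$$
\mathbb E\|\phi_w-P\phi_w\|^2\le Ch^3. \tag{12}
$$

Let $\delta\le1$, and divide $B(w,\delta)$ into $2^{d-1}$ parts according to the orthants of $w^\perp$. Except with probability $Ce^{-cm\delta^{d-1}}$, every part contains a weight. In that case $w=\sum_jc_jw_j$, with $w_j\in B(w,\delta)$, $c_j\ge0$ and $\sum_jc_j\le2$.

The function $\phi_w-\sum_jc_j\phi_{w_j}$ vanishes where $|x\cdot w|>\delta$, and is $O(\delta)$ elsewhere. Its squared norm is at most $C\delta^3$. Integrating the tail bound gives (12).

Now choose $t$ so that a double cap $\pm B(z,t)$ has measure $p=(\log n)/(2n)$. The hypothesis on $n$ gives $t/h\to\infty$. Take $L\asymp1/p$ disjoint double caps of this size, and rotate the whole family by an independent Haar rotation. Let $f_a$ be a smooth even zonal bump of norm $1$ at scale $t$, supported in the $a$th double cap.

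The operator $\mathbb E[f_a\otimes f_a]$ acts in degree $\ell$ as the square of the Funk–Hecke coefficient of the bump. This coefficient is zero for odd $\ell$. For even $\ell$, integration by parts with the spherical Laplacian bounds it by $Ct^{(d-1)/2}(1+t\ell)^{-s}$. By (3), its square is at most $Ct^{-3}\tau_\ell^2$. Thus
$$
\mathbb E[f_a\otimes f_a]\preceq Ct^{-3}\int\phi_w\otimes\phi_w\,d\sigma(w).
$$
Put $e_a=f_a-Pf_a$. Taking the trace against $I-P$ and using (12), we get $\mathbb E\|e_a\|^2\le C(h/t)^3\to0$.

Call $a$ *empty* if its double cap contains no $\bar x_i$. The number of empty indices has mean $\mu=L(1-p)^n\to\infty$. The events are negatively correlated, so this number exceeds $\mu/2$ with probability tending to one. Put
$$
\Delta_a=\|e_a\|^2+\frac1{nd}\sum_{i=1}^n|x_i|^2e_a(\bar x_i)^2 .
$$
Given the weights, the rotation and the emptiness of $a$, the $\bar x_i$ are uniform on the complement of the double cap, and the $|x_i|$ keep their law. Hence
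$$
\mathbb E\sum_{a\text{ empty}}\Delta_a\le C\mu(h/t)^3 .
$$
It follows that the least $\Delta_a$ over empty indices tends to $0$ in probability.

For that index, write $Pf_a=f_v$. Then $\|f_v\|^2\ge1-\Delta_a$, and $f_v=-e_a$ at every $\bar x_i$. Therefore
$$
\frac{v\hat Jv^T}{vJv^T}\le\frac{\Delta_a}{1-\Delta_a}\to0 .\qquad∎
$$
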